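# The Computational Limits of the Bayesian Cut

Claude

*Autonomous unpublished manuscript*

**Abstract**—Spectral graph cuts come with guarantees that hold on every graph. We determine the corresponding guarantees for the Bayesian Cut, which fits an assortative degree-corrected block model. A partition is scored by its log-likelihood gain per link over the model with one group. Our algorithms for this score leave the degree parameters free and assume that no small number of nodes carries much of the total degree. Suppose that $C$ groups can gain $\alpha\log C$, where $\alpha\in(0,1)$ is fixed and $C$ is large. Then a gain of order $\alpha^2/(1-\alpha)$ can be found in randomized polynomial time. Under the Small-Set Expansion Hypothesis this is optimal up to an absolute constant, so the attainable gain does not grow with the number of communities. On the same inputs, the unrestricted block model attains a fraction of $\log C$ that tends to one as $\alpha\to1$. For fixed $C$ and optimum $\kappa$, a gain of $\kappa^2$ can be found up to logarithmic factors, and any smaller exponent is NP-hard. For two groups without the constraint the exponent is $3/2$, which is optimal under the same hypothesis. The hardness results for the Bayesian Cut hold on regular weighted graphs and carry over to its posterior mode.

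**Index Terms**—graph cut, degree-corrected stochastic block model, assortativity, Bayesian inference, approximation algorithms, small-set expansion.

## 1 Introduction

Dividing a graph into densely connected groups is a basic operation in network science and computer vision. One family of methods minimizes a flow criterion such as the normalized cut [1]. Cheeger's inequality [2] supports these methods on every graph: if a good cut exists, an efficient algorithm finds one of controlled quality. A second family fits a statistical model, most often the degree-corrected stochastic block model (dc-SBM) [3], whose likelihood is closely related to modularity [4].

Since the dc-SBM also rewards structure that is not community structure, several authors restrict it or its uncorrected version to be assortative [5], [6], [7]. In the Bayesian Cut of Taborsky, Vermue, Korzepa and Mørup [8], each group has its own link density, and this must be at least one common between-group density. The authors compute cuts by Gibbs sampling, observe suboptimal runs, and ask for other ways to find optimal cuts in their framework. This raises the question of how good a cut any efficient method can promise.

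Much of the theory for block models assumes that the graph was drawn from the model, as in the consistency results of [9], the mixing bounds of [10] and the barrier for local dynamics in [11]. Worst-case results mostly concern modularity. Maximizing it is NP-hard [12] and APX-hard, and it has a logarithmic approximation on regular graphs [13]. Dinh, Li and Thai [14] give an additive approximation and show that deciding whether the optimum is positive is NP-hard. Their hard instances have an optimum below the contribution of single nodes to the null model, a regime that we exclude. For objectives based on mutual information, the loss from quantization is studied in [15] and the complexity of the information bottleneck in [16]. None of these results determines what is attainable for the assortative likelihood. In particular, guarantees for modularity do not transfer without loss, because two cuts of equal modularity can have very different likelihoods.

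In this paper we give matching algorithms and hardness results for the Bayesian Cut in two regimes. With many groups the bounds match up to an absolute constant (Theorem 2.3). With a fixed number of groups they match in the exponent (Theorem 2.4). The algorithms require the squared relative degrees to have a small sum. Hardness rests on the Small-Set Expansion Hypothesis in the first regime and only on P ≠ NP in the second. In both regimes we also compare with the unrestricted dc-SBM, for which better guarantees are possible (Theorems 2.3(c) and 2.5).

The roundings we use are known [17]–[21], and the threshold $\log C\approx1/(1-\alpha)$ parallels the bounds for small-set expansion in [22], [23]. The new parts are the bounds that connect these tools to the constrained likelihood, the hard instances, and the resulting optimal rates.

## 2 Method

Let $G$ be an undirected graph on $n$ nodes with symmetric, nonnegative integer adjacency matrix $A$ and no isolated nodes. As in [8], multiple links and self-links are allowed, and the diagonal counts self-links twice. Weights are written in binary. Table 1 collects the notation. Logarithms are natural, and $K$ denotes an absolute constant that may change between occurrences. Subscripts on $K$ show what else it depends on.

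**TABLE 1: Notation.**

| Notation | Meaning | Definition |
|---|---|---|
| $N$ | Number of links | $\frac12\sum_{ij}A_{ij}$ |
| $P$ | Distribution of a random link | $A/2N$ |
| $\mu_i$ | Relative degree | $\sum_jP_{ij}$ |
| $\sigma$ | Degree concentration ($1/n$ if $G$ is regular) | $\sum_i\mu_i^2$ |
| $\mathbb Ef$ | Mean of a node function | $\sum_i\mu_if_i$ |
| $M$ | Modularity matrix | $P-\mu\mu^\top$ |
| $\Delta(f,g)$, $\Delta(S)$ | Excess of links | $f^\top Mg$, $\ \Delta(1_S,1_S)$ |
| $\mu_c$, $P_{ce}$ | Totals over groups $c,e$ of a partition $z$ | |
| $a(z)$, $b(z)$ | Observed and null within-group fractions | $\sum_cP_{cc}$, $\ \sum_c\mu_c^2$ |

In the dc-SBM, link counts are Poisson with rates $\theta_i\theta_j\eta_{z_iz_j}$, halved for self-links. Let $R$ be the matrix of these products, normalized to sum to one. After optimizing the overall scale, the log-likelihood ratio per link against the best one-group fit is

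$$\sum_{ij}P_{ij}\log\frac{R_{ij}}{\mu_i\mu_j}.\tag{1}$$

Let $I(z)$ be the supremum of (1) over all positive $\theta$ and symmetric $\eta$. It equals the mutual information between the labels at the two ends of a random link [3]. Let $B(z)$ be the supremum under the restrictions of the Bayesian Cut,

$$\eta_{ce}=\eta_{out}\quad(c\ne e),\qquad \eta_{cc}\ge\eta_{out}.$$

We write $I_C^*$ and $B_C^*$ for the maxima over partitions into at most $C$ groups. Thus $B_C^*\le I_C^*\le\log C$.

In [8] the $\theta_i$ are also normalized to average one in each group. We leave them free, which can only increase $B$. On regular graphs all our lower bounds on $B$ use $\theta\equiv1$, so there our results hold under either convention. Section 4.1 treats the marginalized posterior.

### 2.1 Bounds on the constrained likelihood

For $a\in[0,1]$ and $b\in(0,1]$ define

$$d(a,b)=\sup_{\lambda\ge0}\big[\lambda a-\log\big(1+(e^\lambda-1)b\big)\big].$$

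This is the binary relative entropy if $a\ge b$, and zero otherwise. It is jointly convex, increasing in $a$ and decreasing in $b$. It satisfies the standard bounds

$$d(a,b)\ge2(a-b)_+^2,\qquad d(a,b)\ge\frac{(a-b)_+^2}{2a},\qquad d(a,b)\ge a\log\frac1b-\log2.\tag{2}$$

**Lemma 2.1.** *For every nonempty set $\mathcal D$ of groups, $B(z)\ge d\big(\sum_{c\in\mathcal D}P_{cc},\sum_{c\in\mathcal D}\mu_c^2\big)$. In particular, a random partition satisfies $\mathbf EB(z)\ge d(\mathbf Ea(z),\mathbf Eb(z))$.*

*Proof.* In (1) take $R_{ij}\propto\mu_i\mu_j\exp(\lambda1[z_i=z_j\in\mathcal D])$. The second claim follows by convexity. □

Upper bounds come from couplings. Given numbers $0\le m_c\le\mu_c$, let $W$ equal $c$ with probability $m_c$, and $0$ with the remaining probability. If $W=c$, set two labels equal to $c$. If $W=0$, draw them independently with probabilities proportional to $\mu_c-m_c$. Call their joint law $Q^m$. Its marginals are $(\mu_c)$, and $Q^m_{cc}\ge m_c$.

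**Lemma 2.2.** *If a distribution $Q$ on pairs of groups has both marginals $(\mu_c)$ and $Q_{cc}\ge P_{cc}$ for all $c$, then $B(z)\le\mathrm{KL}(Q\|\mu\otimes\mu)$. Moreover,*

$$\mathrm{KL}(Q^m\|\mu\otimes\mu)\le H(W)\le\sum_cm_c\log\frac e{m_c}.\tag{3}$$

*Proof.* Lift $Q$ to node pairs by $\tilde Q_{ij}=Q_{z_iz_j}\mu_i\mu_j/(\mu_{z_i}\mu_{z_j})$. Every admissible $R$ has the form

$$\log\frac{R_{ij}}{\mu_i\mu_j}=u_i+u_j+\lambda_{z_i}1[z_i=z_j],\qquad\lambda_c\ge0.$$

Hence (1) does not decrease when $P$ is replaced by $\tilde Q$. It then equals $\mathrm{KL}(\tilde Q\|\mu\otimes\mu)-\mathrm{KL}(\tilde Q\|R)$, which is at most $\mathrm{KL}(Q\|\mu\otimes\mu)$.

Under $Q^m$ the labels are independent given $W$, so their mutual information is at most $H(W)$. The last inequality in (3) uses $-(1-x)\log(1-x)\le x$. □

For two groups, $B(z)=I(z)$ if the cut has positive modularity, because the fitted matrix $\eta$ can then be rescaled to meet the constraint. Otherwise $B(z)=0$, by Lemma 2.2 with $Q=\mu\otimes\mu$. So for $C=2$ the two models differ only in the constraint.

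### 2.2 Large number of groups

The Small-Set Expansion Hypothesis [24] states that for every $\varepsilon>0$ there is $\delta>0$ for which the following cases are NP-hard to distinguish:

- some set of relative volume $\delta$ sends at most a fraction $\varepsilon$ of its links outside;
- every set of relative volume $\delta$ sends at least a fraction $1-\varepsilon$ outside.

We call a problem *SSE-hard* if this hypothesis implies that it is NP-hard. Let $h$ be the binary entropy function, and put

$$F(\alpha)=\big(1-\sqrt{1-\alpha}\big)\Big(1-\frac{h\big(\tfrac12(1-\alpha)^{1/4}\big)}{\log2}\Big).$$

Then $F>0$ on $(0,1)$, and $F(\alpha)\to1$ as $\alpha\to1$.

**Theorem 2.3.** *There is an absolute constant $K$ such that the following holds for every $\alpha\in(0,1)$ and every $C\ge C_0(\alpha)$.*

*(a) On every graph with $\sigma\le1/C$ and $B_C^*\ge\alpha\log C$, a randomized polynomial-time algorithm finds a partition into at most $C$ groups with*

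$$\mathbf EB(z)\ge\frac1K\,\frac{\alpha^2}{1-\alpha}.$$

*(b) On regular graphs with $n\ge C$, it is SSE-hard to distinguish*

$$B_C^*\ge\alpha\log C\qquad\text{from}\qquad B_C^*\le K\frac{\alpha^2}{1-\alpha}.$$

*(c) Under the assumptions of (a), a randomized polynomial-time algorithm finds a partition into at most $C$ groups with $\mathbf EI(z)\ge F(\alpha)\log C-o(\log C)$, as $C\to\infty$ with $\alpha$ fixed.*

*Proof.* See Section 3.1 for (a) and (c), and Appendix 6.2 for (b). □

The value $B(z)$ of a given partition is a concave maximum in the logarithms of the parameters, and can be approximated efficiently. Gap statements such as (b) therefore also rule out algorithms that find better partitions.

### 2.3 Fixed number of groups

**Theorem 2.4.** *Fix $C\ge2$, and write $\Lambda=\log(2+1/\kappa)$.*

*(a) Given $\kappa>0$ and a graph with $B_C^*\ge\kappa$ and $\sigma\le\kappa/(K_C\Lambda^2)$, a randomized polynomial-time algorithm finds a two-way cut with $\mathbf EB(z)\ge\kappa^2/(K_C\Lambda^4)$.*

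*(b) For every $\zeta\in(0,1)$ it is NP-hard, given $\kappa$ and a regular graph, to distinguish $B_C^*\ge\kappa$ from $B_C^*\le\kappa^{2-\zeta}$. In the hard instances $\kappa\to0$ and $\kappa\ge n^{-\zeta}$, so they satisfy the condition on $\sigma$ in (a).*

*Proof.* See Section 3.2 and Appendix 6.3. □

**Theorem 2.5.** *(a) On every graph, a polynomial-time algorithm finds a two-way cut with $I(z)\ge(I_2^*)^{3/2}/K$.*

*(b) For every $\zeta\in(0,1)$ there are arbitrarily small constants $\kappa>0$ for which it is SSE-hard to distinguish $I_2^*\ge\kappa$ from $I_2^*\le\kappa^{3/2-\zeta}$.*

*Proof.* See Section 3.3 and Appendix 6.4. □

## 3 Inference

All the algorithms round a semidefinite program. We ignore the arbitrarily small error in solving it.

### 3.1 Inference for many groups

Let $z^*$ satisfy $B(z^*)\ge\alpha\log C$, and let $\delta\ge1/C$. Call a group *small* if $\mu_c\le\delta$, and let $u$ be the sum of $P_{cc}$ over small groups. Apply Lemma 2.2 with $m_c=P_{cc}$. The variable $W$ is zero, a small group, or one of at most $1/\delta$ other groups. Therefore

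$$\alpha\log C\le H(W)\le\log3+u\log C+(1-u)\log(1/\delta).\tag{4}$$

Consider the following program over unit vectors $v_i$, with $x_{ij}=\langle v_i,v_j\rangle$:

$$\max\sum_{ij}P_{ij}x_{ij}\quad\text{subject to}\quad x_{ij}\ge0,\qquad\sum_{ij}\mu_i\mu_jx_{ij}\le2\delta.\tag{5}$$

Give one vector to each small group and one to each remaining node, all mutually orthogonal. This is feasible because $\sigma\le\delta$. So the value of (5) is at least $u$.

*Proof of Theorem 2.3(a).* Put $\varepsilon=1-\alpha$, $t^2=1/(4\varepsilon)$ and $\delta=\min\{\alpha/(4\pi),e^{-t^2/6}\}$. For $C\ge C_0(\alpha)$ we have $\delta\ge1/C$, and (4) gives $u\ge\max\{\alpha/2,1-2\varepsilon\}$.

Suppose first that $\varepsilon\ge1/2000$. Split the vectors by a random hyperplane [17]. Two nodes stay together with probability $\frac12+\frac1\pi\arcsin x_{ij}$, which lies between $\frac12+x_{ij}/\pi$ and $\frac12+x_{ij}/2$. Thus

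$$\mathbf Ea-\mathbf Eb\ge u/\pi-\delta\ge\alpha/(4\pi).$$

Lemma 2.1 and (2) give $\mathbf EB\ge\alpha^2/(8\pi^2)$, which suffices in this case.

Now let $\varepsilon<1/2000$, so that $\delta=e^{-t^2/6}$. We use Gaussian threshold rounding as in [18]. Draw independent standard Gaussian vectors $g_1,g_2,\dots$, and put node $i$ in the first bucket $k$ with $\langle g_k,v_i\rangle\ge t$. For fixed $\alpha$ this takes $O(\log n)$ rounds in expectation. Two nodes with inner product $x$ share a bucket with probability

$$J(x)=\frac{\Pr(X\ge t,\,Y\ge t)}{\Pr(X\ge t\text{ or }Y\ge t)},$$

where $X,Y$ are standard Gaussians with correlation $x$. Let $\bar\Phi$ be the Gaussian tail function.

Writing $Y=xX+\sqrt{1-x^2}\,Z$ shows that $\Pr(Y\ge t\mid X\ge t)\ge\bar\Phi(t\sqrt{1-x})$. Hence $J(x)\ge\bar\Phi(1)/2\ge1/16$ when $1-x\le4\varepsilon$. By Markov's inequality this applies to at least half of the links.

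If $x\le1/2$, the numerator of $J(x)$ is at most $\Pr(X+Y\ge2t)\le\bar\Phi(t\sqrt{4/3})$. Since $\bar\Phi(y)e^{y^2/2}$ decreases, $J(x)\le e^{-t^2/6}=\delta$. Pairs with $x_{ij}>1/2$ have $\mu\otimes\mu$-measure at most $4\delta$.

Finally, give each bucket an independent uniform label among $\lceil1/\delta\rceil\le C$ labels. The resulting partition has $\mathbf Ea\ge1/32$ and $\mathbf Eb\le6\delta$. By Lemma 2.1 and (2),

$$\mathbf EB\ge\frac1{32}\log\frac1{6\delta}-\log2\ge\frac1{768\varepsilon}-1\ge\frac1{2000\varepsilon}.\qquad\square$$

*Proof of Theorem 2.3(c).* Put $\beta=1-\sqrt{1-\alpha}$ and $\delta=C^{-\beta}$. Since $\alpha-\beta=\beta(1-\beta)$, inequality (4) gives $u\ge\beta-o(1)$. Solve (5), and label each node by its sides of $r=\lfloor\beta\log_2C\rfloor$ independent random hyperplanes, as in [19].

Two nodes get the same label with probability at most $((1+x_{ij})/2)^r$. By convexity this is at most $2^{-r}+x_{ij}$. Thus $\mathbf Eb\le3\cdot2^{-r}$. The label entropy is at least $-\log b$, so its expectation is at least $r\log2-\log3$.

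One hyperplane separates $i$ and $j$ with probability $\frac1\pi\arccos x_{ij}\le\frac12\sqrt{1-x_{ij}}$. It therefore cuts an expected fraction at most $\frac12\sqrt{1-u}$ of the links. By subadditivity and concavity of entropy, the conditional entropy of one end's label given the other has expectation at most $r\,h(\frac12\sqrt{1-u})$. Subtracting this from the label entropy proves the claim. □

### 3.2 Inference for a fixed number of groups

*Proof of Theorem 2.4(a).* Let $\Delta^*=\max_S\Delta(S)\in[0,1/4]$. Given any partition, put $m_c=\min\{\mu_c,2\Delta^*\}$. We claim that $Q^m_{cc}\ge P_{cc}$ for every $c$.

If $\mu_c\le2\Delta^*$, or if all other groups have volume at most $2\Delta^*$, then $Q^m_{cc}=\mu_c\ge P_{cc}$. Otherwise $m_c=m_e=2\Delta^*$ for some $e\ne c$. The difference $Q^m_{cc}-\mu_c^2$ is the variance of the conditional probability of label $c$ given $W$. The outcomes $W=c$ and $W=e$ alone contribute

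$$2\Delta^*\big((1-\mu_c)^2+\mu_c^2\big)\ge\Delta^*\ge P_{cc}-\mu_c^2.$$

This proves the claim. Lemma 2.2 now gives $\kappa\le2C\Delta^*\log(e/(2\Delta^*))$, and hence $\Delta^*\ge\Delta_0:=\kappa/(K_C\Lambda)$.

The rest is the rounding of Charikar and Wirth [20]. Maximize $\sum M_{ij}\langle v_i,v_j\rangle$ over unit vectors. The value is at least $4\Delta_0$. Draw a standard Gaussian vector $g$, put $y_i=\langle g,v_i\rangle/t$ with $t\ge1$, and truncate $y_i$ to $\tilde y_i\in[-1,1]$. Cauchy–Schwarz gives $\mathbf E|y_iy_j-\tilde y_i\tilde y_j|\le Ke^{-t^2/4}$. Also $\sum|M_{ij}|\le2$. So for a suitable $t^2\le K_C\Lambda$,

$$\mathbf E\,\tilde y^\top M\tilde y\ge3\Delta_0/t^2.$$

Choose independent signs $s_i$ with means $\tilde y_i$. This changes only the diagonal terms, and $M_{ii}\ge-\mu_i^2$, so it loses at most $\sigma$. The constant in the hypothesis can be chosen so that $\sigma\le\Delta_0/t^2$. For the cut given by the signs, $a-b=s^\top Ms/2$. Lemma 2.1 and (2) yield $\mathbf EB\ge2(\Delta_0/t^2)^2$. □

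### 3.3 Inference for two groups without the constraint

Put $D(x,y)=x\log(x/y)-x+y\ge0$, so that $I(z)=\sum_{c,e}D(P_{ce},\mu_c\mu_e)$. We use two elementary facts. First, $D(x,y)\le(x-y)^2/y$. Second, $D(y+x,y)$ is within constant factors of $|x|\log(1+|x|/y)$ for $x\ge-y$.

Write $I(S)$ for the value of the cut with one side $S$. All four cells deviate from their null values by $\pm\Delta(S)$. Consequently,

$$I(S)\ge\frac1K\min\Big\{|\Delta(S)|,\frac{\Delta(S)^2}{\mu(S)^2}\Big\},\tag{6}$$

$$I(S)\le K|\Delta(S)|\log\Big(1+\frac{|\Delta(S)|}{\mu(S)^2}\Big)\qquad\text{if }\mu(S)\le\tfrac12.\tag{7}$$

*Proof of Theorem 2.5(a).* Let an optimal cut have smaller side $S^*$, and put $s=\mu(S^*)$ and $\Delta_0=|\Delta(S^*)|\le s$. Since $\log^{3/2}(1+y)\le K\sqrt y$ for all $y\ge0$, inequality (7) gives

$$(I_2^*)^{3/2}\le K\Delta_0^2/s.\tag{8}$$

By trying $O(\log N)$ values we may assume that we know some $s'\in[s,2s]$. Maximize $\sum M_{ij}\langle u_i,v_j\rangle$ over vectors of norm at most one with $\mathbb E\|u\|^2\le s'$ and $\mathbb E\|v\|^2\le s'$. The value is at least $\Delta_0$.

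For any real matrix $(w_{ij})$, the algorithm of Alon and Naor [21] finds signs $\epsilon_i,\epsilon'_j$ for which $\sum w_{ij}\epsilon_i\epsilon'_j$ is at least $1/K$ times the maximum of the corresponding sum over unit vectors. Apply it with $w_{ij}=M_{ij}\|u_i\|\|v_j\|$. Split the functions $\epsilon_i\|u_i\|$ and $\epsilon'_j\|v_j\|$ into positive and negative parts. One of the four resulting pairs $f,g$, with values in $[0,1]$, satisfies

$$|\Delta(f,g)|\ge\Delta_0/K,\qquad\mathbb Ef,\ \mathbb Eg\le\sqrt{2s}.$$

Let $S=\{f>x\}$ and $U=\{g>y\}$ for independent uniform $x,y\in[0,1]$. The mean of $\Delta(1_S,1_U)$ is $\Delta(f,g)$. The mean of $\mu(S)+\mu(U)+\sqrt s$ is at most $4\sqrt s$. So some pair of level sets satisfies

$$|\Delta(1_S,1_U)|\ge\frac{\Delta_0}{K\sqrt s}\big(\mu(S)+\mu(U)+\sqrt s\big).$$

Now use the identity

$$2\Delta(1_S,1_U)=\Delta(S\cup U)+\Delta(S\cap U)-\Delta(S\setminus U)-\Delta(U\setminus S).$$

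One of the four sets on the right, say $Y$, has $|\Delta(Y)|\ge\Delta_0/K$ and $|\Delta(Y)|/\mu(Y)\ge\Delta_0/(K\sqrt s)$. By (6), $I(Y)\ge\Delta_0^2/(Ks)$. The algorithm returns the best of these polynomially many candidates, and (8) completes the proof. □

## 4 Results and Discussion

### 4.1 Consequences for the posterior mode

Let $p(G\mid z)$ be the marginal likelihood of [8], with its Dirichlet and constrained Gamma priors. Fix the hyperparameters and set the gap parameters to one, as in the default of [8]. Let $L_0$ be the maximized one-group likelihood, and put

$$\mathcal E(z)=\frac1N\log\frac{p(G\mid z)}{L_0}.$$

The prior on partitions is uniform, so the posterior mode maximizes $\mathcal E$.

**Proposition 4.1.** *Theorems 2.3(b) and 2.4(b) remain true with $\max_z\mathcal E(z)$ in place of $B_C^*$.*

*Proof.* An average of likelihoods is at most their supremum, so $\mathcal E(z)\le B(z)$. This settles the negative instances.

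The positive instances are regular. Their lower bounds come from Lemma 2.1 with $\lambda$ bounded in terms of $C$. The corresponding parameters are $\theta\equiv1$ and densities of order $N/n^2$. Perturb every parameter by a relative amount $O(1/N)$, keeping the normalization of $\theta$, increasing the within-group densities and decreasing $\eta_{out}$. The constraint is preserved, and the log-likelihood changes by $O(1)$. The Dirichlet and Gamma densities give this neighborhood prior mass at least $\exp(-O(n\log(nN)+N/n^2))$.

Thus $\mathcal E(z)$ falls below the bound of Lemma 2.1 by at most

$$O\big(n\log(nN)/N+n^{-2}\big),$$

with constants depending on $C$ and the hyperparameters. Both reductions allow $n$ to be taken polynomially large. Multiplying all weights by a common integer increases $N$ without changing $P$. The error can therefore be made smaller than the slack left in Appendices 6.2 and 6.3. □

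### 4.2 Comparison of the dc-SBM and the Bayesian Cut

**TABLE 2: Gain per link attainable in polynomial time, under the degree conditions of Section 2.**

| Setting | Bayesian Cut | Unrestricted dc-SBM |
|---|---|---|
| $B_C^*\ge\alpha\log C$, $C$ large | $\Theta(\alpha^2/(1-\alpha))$; upper bound under the hypothesis | At least $(F(\alpha)-o(1))\log C$ |
| $C=2$, optimum $\kappa$ of the respective model | Exponent $2$; optimal unless P = NP | Exponent $3/2$; optimal under the hypothesis |

The first row is a computational resolution limit. A graph may have a very large number of communities that contain 99% of its links. Under the hypothesis, no efficient method can guarantee more than a bounded gain for the Bayesian Cut, although the optimum is close to $\log C$. The algorithm of Section 3.1 matches this limit with a number of groups that depends only on $\alpha$.

The unrestricted model avoids the limit. In the partition built by hyperplanes, most links join groups whose binary labels are close. A full density matrix records this, whereas a single $\eta_{out}$ cannot.

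The second row isolates the constraint, which is the only difference between the models when $C=2$. Theorems 2.4(b) and 2.5(a) show, assuming only P ≠ NP, that imposing it strictly worsens the best exponent.

These are worst-case statements about likelihood. They do not concern the recovery of planted labels, and they do not contradict the benefits of the constraint observed in [8]. Some condition like the one on $\sigma$ is needed in Theorem 2.4(a), because deciding whether $B_2^*>0$ is NP-hard in general [14].

## 5 Conclusion

We have identified the best worst-case guarantees for the Bayesian Cut on graphs whose degree is not concentrated on a few nodes. With many groups the attainable gain is $\Theta(\alpha^2/(1-\alpha))$, conditionally on the Small-Set Expansion Hypothesis. With a fixed number of groups the optimal exponent is two unless P = NP. The upper limits also apply to the posterior mode, so they cannot be avoided by replacing the Gibbs sampler with another efficient method.

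The logarithmic factors in Theorem 2.4 remain open. So do algorithms for irregular graphs under the exact normalization of [8], and the complexity on planar region adjacency graphs.

## References

[1] J. Shi and J. Malik, "Normalized cuts and image segmentation," *IEEE TPAMI*, vol. 22, 2000.

[2] N. Alon and V. Milman, "$\lambda_1$, isoperimetric inequalities for graphs, and superconcentrators," *J. Combin. Theory B*, vol. 38, 1985.

[3] B. Karrer and M. E. J. Newman, "Stochastic blockmodels and community structure in networks," *Phys. Rev. E*, vol. 83, 2011.

[4] M. E. J. Newman, "Equivalence between modularity optimization and maximum likelihood methods for community detection," *Phys. Rev. E*, vol. 94, 2016.

[5] M. Mørup and M. N. Schmidt, "Bayesian community detection," *Neural Computation*, vol. 24, 2012.

[6] D. Gribel, T. Vidal, and M. Gendreau, "Assortative-constrained stochastic block models," arXiv:2004.11890, 2020.

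[7] L. Zhang and T. P. Peixoto, "Statistical inference of assortative community structures," *Phys. Rev. Research*, vol. 2, 2020.

[8] P. Taborsky, L. Vermue, M. Korzepa, and M. Mørup, "The Bayesian cut," *IEEE TPAMI*, 2021, doi:10.1109/TPAMI.2020.2994396.

[9] Y. Zhao, E. Levina, and J. Zhu, "Consistency of community detection in networks under degree-corrected stochastic block models," *Ann. Statist.*, vol. 40, 2012.

[10] B. Zhuo and C. Gao, "Mixing time of Metropolis-Hastings for Bayesian community detection," arXiv:1811.02612, 2018.

[11] S. Bhamidi et al., "The stochastic block model has the overlap graph property for modularity," arXiv:2605.10911, 2026.

[12] U. Brandes et al., "On modularity clustering," *IEEE Trans. Knowl. Data Eng.*, vol. 20, 2008.

[13] B. DasGupta and D. Desai, "On the complexity of Newman's community finding approach for biological and social networks," *J. Comput. Syst. Sci.*, vol. 79, 2013.

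[14] T. N. Dinh, X. Li, and M. T. Thai, "Network clustering via maximizing modularity: Approximation algorithms and theoretical limits," arXiv:1602.01016, 2016.

[15] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," arXiv:1812.03031, 2018.

[16] R. Bruno and U. Vaccaro, "The information bottleneck and the privacy funnel are NP-hard," arXiv:2610.22272, 2026.

[17] M. Goemans and D. Williamson, "Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming," *J. ACM*, vol. 42, 1995.

[18] M. Charikar, K. Makarychev, and Y. Makarychev, "Near-optimal algorithms for unique games," *STOC*, 2006.

[19] M. Charikar, "Similarity estimation techniques from rounding algorithms," *STOC*, 2002.

[20] M. Charikar and A. Wirth, "Maximizing quadratic programs: Extending Grothendieck's inequality," *FOCS*, 2004.

[21] N. Alon and A. Naor, "Approximating the cut-norm via Grothendieck's inequality," *SIAM J. Comput.*, vol. 35, 2006.

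[22] P. Raghavendra, D. Steurer, and P. Tetali, "Approximations for the isoperimetric and spectral profile of graphs and related parameters," *STOC*, 2010.

[23] P. Raghavendra, D. Steurer, and M. Tulsiani, "Reductions between expansion problems," *CCC*, 2012; arXiv:1011.2586.

[24] P. Raghavendra and D. Steurer, "Graph expansion and the unique games conjecture," *STOC*, 2010.

[25] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[26] B. Barak, F. Brandão, A. Harrow, J. Kelner, D. Steurer, and Y. Zhou, "Hypercontractivity, sum-of-squares proofs, and their applications," *STOC*, 2012.

[27] D. Zuckerman, "Linear degree extractors and the inapproximability of max clique and chromatic number," *Theory of Computing*, vol. 3, 2007.

[28] T. Motzkin and E. Straus, "Maxima for graphs and a new proof of a theorem of Turán," *Canad. J. Math.*, vol. 17, 1965.

## 6 Appendix

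We specify graphs by rational matrices $P$. Clearing denominators gives integer weights of polynomial bit length. We write $P(f,g)=f^\top Pg=\mathbb E[f\,Tg]$, where $T$ is the random walk operator.

### 6.1 A family of hard graphs

We use Theorem 3.5 of [23]. For every sufficiently small $\varepsilon$, say $\varepsilon\le\varepsilon_0<1/6$, every integer $q$ and every $\xi>0$, it is SSE-hard to distinguish the following cases.

- The nodes split into $q$ sets of volume $1/q$, each with expansion at most $2\varepsilon$.
- Every set $S$ has $P(1_S,1_S)\le\Gamma(\mu(S))+\xi$.

Here $\Gamma(s)$ is the probability that two standard Gaussians with correlation $1-\varepsilon/2$ both exceed their upper $s$-quantile. Gaussian hypercontractivity [25] gives $\Gamma(s)\le s^{1/(1-\varepsilon/4)}$.

The next lemma puts this in the form we need. The link between small-set expansion and hypercontractivity that underlies part (ii) appears in [26].

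**Lemma 6.1.** *In each statement below, $q$ and $\xi>0$ are arbitrary constants, the graphs are regular with $n$ as large as desired, and $f,g$ range over $[0,1]$-valued functions.*

*(i) Let $\varepsilon\le\varepsilon_0$ and $\varphi=1/(2-\varepsilon/4)$. It is SSE-hard to distinguish graphs having a partition into $q$ equal groups with $a(z)\ge1-3\varepsilon$ from graphs in which always*

$$P(f,g)\le2(\mathbb Ef\,\mathbb Eg)^\varphi+\xi.$$

*(ii) For every $\zeta\in(0,1/2)$ there are $\rho>0$ and $K_\zeta$, independent of $q$ and $\xi$, with the following property. It is SSE-hard to distinguish graphs having a partition into $q$ equal groups with $a(z)\ge\rho$ from graphs in which always*

$$P(f,g)\le K_\zeta(\mathbb Ef\,\mathbb Eg)^{1-\zeta}+\xi.$$

*Proof.* (i) In a negative instance of [23], let $S,U$ have volumes $s\le u$. Applying the bound to $S\cup U$ and taking a weighted geometric mean gives

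$$P(1_S,1_U)\le\min\{s,(2u)^{1/(1-\varepsilon/4)}\}+\xi\le s^\varphi(2u)^\varphi+\xi.$$

Integrate over the level sets of $f$ and $g$. Since $s\mapsto s^\varphi$ is concave, the stated inequality follows.

To make the graph regular, represent its $n_0$ nodes by consecutive intervals of lengths $\mu_i$ in $[0,1]$. Spread each $P_{ij}$ uniformly over the corresponding rectangle. Cut $[0,1]$ into $n$ equal cells, where $q$ divides $n$, and use these as the new nodes. A $[0,1]$-valued function on cells averages to such a function on the old nodes, with the same mean and the same values of $P(\cdot,\cdot)$. So the negative case is preserved. In the positive case, at most $n_0$ cells straddle a boundary. Assigning them and equalizing the group sizes loses $O(qn_0/n)\le\varepsilon$ in $a(z)$.

(ii) Start from (i) with $\varepsilon=\varepsilon_0$ and a very small error $\xi'$. We replace $T$ by $T^k$ for an even $k$ that depends only on $\zeta$.

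In the positive case, apply Jensen's inequality to the spectral measure of each group indicator, and then to the average over groups. This gives $a(z)\ge\rho:=(1-3\varepsilon_0)^k$.

In the negative case, $P(1_S,1_U)$ is bounded by each of $s$, $u$ and $2(su)^\varphi+\xi'$. Hence

$$P(1_S,1_U)\le2s^{e_1}u^{e_2}+\min\{\xi',u\}\tag{9}$$

for all $(e_1,e_2)$ in the triangle with vertices $(1,0)$, $(0,1)$ and $(\varphi,\varphi)$. Since $\varphi>1/2$, there is $\omega\in(0,\zeta/2)$ such that the triangle contains $(x+\omega,1-x+2\omega)$ for all $x\in[\zeta,1-\zeta]$.

For such an $x$, let $1/p=x$, $1/r=x-\omega$ and $1/r'=1-1/r$. Take $f$ with values in $[0,1]$ and $g\ge0$ with $\|g\|_{r'}=1$. Markov's inequality gives

$$\mu(f>y)\le\min\{1,(\|f\|_p/y)^p\},\qquad\mu(g>y)\le\min\{1,y^{-r'}\}.$$

Integrate (9) over the level sets of $f$ and $g$, with $e_1=1/p+\omega$ and $e_2=1/r'+\omega$. The integrals converge because $pe_1>1$ and $r'e_2>1$. Taking the supremum over $g$, we obtain

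$$\|Tf\|_r\le K_\zeta\|f\|_p+r(\xi')^{1/r}.$$

Iterate this from $1/p=1-\zeta$ until the reciprocal exponent is at most $\zeta$. All iterates take values in $[0,1]$. Add one more step if needed to make $k$ even; this does not increase any norm. For small enough $\xi'$,

$$\|T^kf\|_{1/\zeta}\le K_\zeta\|f\|_{1/(1-\zeta)}+\xi.$$

Hölder's inequality and $\|f\|_{1/(1-\zeta)}\le(\mathbb Ef)^{1-\zeta}$ finish the proof. □

### 6.2 Proof of Theorem 2.3(b)

Take $q=C$. Let $\rho$ be the absolute constant of Lemma 6.1(ii) for $\zeta=1/4$.

**Case $\alpha>\rho/4$.** Use Lemma 6.1(i) with $\varepsilon=\min\{\varepsilon_0,(1-\alpha)/4\}$. In a positive instance, Lemma 2.1 with $\lambda=\log C$ gives

$$B_C^*\ge(1-3\varepsilon)\log C-\log2.$$

This exceeds $\alpha\log C+1$ for $C\ge C_0(\alpha)$.

In a negative instance, take any partition and put $m_c=P_{cc}\le2\mu_c^{2\varphi}+\xi$. Since $2\varphi(1-\varepsilon/8)=1$,

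$$m_c^{1-\varepsilon/8}\le2\mu_c+\xi^{1-\varepsilon/8}.$$

Use $\log(1/m)\le(8/\varepsilon)m^{-\varepsilon/8}$ in (3), and choose $\xi$ small in terms of $C$. Lemma 2.2 gives $B(z)\le1+24/\varepsilon$. In the present case this is at most $K\alpha^2/(1-\alpha)$.

**Case $\alpha\le\rho/4$.** Let $P'$ be a graph from Lemma 6.1(ii), and choose a rational $w\in[2\alpha/\rho,4\alpha/\rho]$. Dilute the graph as in [14], setting

$$P=(1-w)\mu\mu^\top+wP'.$$

In a positive instance $a(z)\ge2\alpha$ and $b(z)=1/C$. Hence $B_C^*\ge2\alpha\log C-\log2$, which exceeds $\alpha\log C+1$ for large $C$.

In a negative instance, take any partition. Put $m_c=P'_{cc}$ and $Q=(1-w)\mu\otimes\mu+wQ^m$. Then $Q_{cc}\ge P_{cc}$, so Lemma 2.2 gives

$$B(z)\le\sum_{c,e}D(Q_{ce},\mu_c\mu_e).$$

Choose $\tau<1/e$ with $2C\tau\log(1/\tau)\le\alpha^2$, and take $\xi\le\tau^{3/2}$. Since $Q_{ce}\le\mu_e$, row $c$ of the sum is at most $\mu_c\log(1/\mu_c)$, and likewise for columns. The rows and columns of groups with $\mu_c\le\tau$ therefore contribute at most $\alpha^2$.

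For all other groups $m_c\le K\mu_c^{3/2}$. Put $r_c=\mu_c-m_c$, so that

$$Q^m_{ce}=m_c1[c=e]+\frac{r_cr_e}{\sum_jr_j},$$

where the last term is zero if all $r_j$ vanish. By $D(x,y)\le(x-y)^2/y$, the remaining cells contribute at most

$$w^2\Big(1+2\sum_{c:\,\mu_c>\tau}\frac{m_c^2}{\mu_c^2}+2\Big(\frac{\sum_cr_c^2/\mu_c}{\sum_cr_c}\Big)^2\Big)\le Kw^2.$$

Here we used $r_c\le\mu_c$ and $\sum_c\mu_c=1$. Thus $B_C^*\le K\alpha^2$. □

### 6.3 Proof of Theorem 2.4(b)

Put $\varepsilon=\zeta/5$. By [27], it is NP-hard to decide whether a graph $H$ on $\ell$ vertices has a clique of size at least $\ell^{1-\varepsilon}$, or has none larger than $k=\lceil\ell^\varepsilon\rceil$. We may assume that $\ell$ is large.

Define an $\ell\times\ell$ matrix by $J_{vw}=1/k$ if $vw$ is an edge of $H$, and $J_{vw}=-1$ otherwise, including on the diagonal. The Motzkin–Straus theorem [28] says that a graph with no clique larger than $k$ satisfies

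$$2\sum_{\{v,w\}\in E(H)}x_vx_w\le(1-1/k)\Big(\sum_vx_v\Big)^2\qquad\text{for all }x\ge0.$$

In the negative case it follows that

$$x^\top Jx\le0\qquad\text{for all }x\ge0.\tag{10}$$

Take $n\ge\ell^{4/\zeta}$ divisible by $\ell^2$, and let $\mu$ be uniform. Give each vertex $v$ of $H$ its own block of $n/\ell^2$ nodes. The remaining nodes form a set $O$ of volume $1-1/\ell$. For a node function $f$, let $\tilde f_v$ be its mean on block $v$ minus its mean on $O$. Define $M$ by

$$f^\top Mg=\frac1{2\ell^4}\,\tilde f^\top J\tilde g.$$

The rows of $M$ sum to zero, and $|M_{ij}|\le1/(2n^2)$. So $P=\mu\mu^\top+M$ defines a regular graph.

**Positive case.** Let $S$ be the union of the blocks of a clique of size $r\ge\ell^{1-\varepsilon}$, and put $s=\mu(S)=r/\ell^2$. The entries of $J$ on the clique sum to $r(r-1)/k-r\ge r^2/(2k)$. Hence $\Delta(S)\ge s^2/(4k)$, while $P(1_S,1_S)\le2s^2$. Apply Lemma 2.1 to the single group $S$; the optimal $\lambda$ is bounded. By (2),

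$$B_C^*\ge\frac{s^2}{64k^2}\ge2\kappa,\qquad\text{where }\kappa:=\frac{\ell^{-2-4\varepsilon}}{512}\ge n^{-\zeta}.$$

**Negative case.** Let $S$ be any set. Let $x\in[0,1]^\ell$ list its densities in the blocks, and let $t\le2\mu(S)$ be its density in $O$. By (10),

$$\Delta(S)=\frac{(x-t\mathbf 1)^\top J(x-t\mathbf 1)}{2\ell^4}\le\frac{2t+t^2}{2\ell^2}\le\frac{3\mu(S)}{\ell^2}.$$

A set and its complement have the same excess. Therefore $\Delta(S)\le w\,\mu(S)(1-\mu(S))$ with $w=6/\ell^2$.

For any partition, Lemma 2.2 now applies to $Q=(1-w)\mu\otimes\mu+w\,\mathrm{diag}(\mu_c)$. Bounding relative entropy by $\chi^2$-divergence gives

$$B(z)\le w^2(C-1)\le36C\ell^{-4}.$$

Since $(2+4\varepsilon)(2-\zeta)<4$, this is at most $\kappa^{2-\zeta}$ for large $\ell$. □

### 6.4 Proof of Theorem 2.5(b)

Take a graph from Lemma 6.1(ii) with exponent parameter $\zeta'=\zeta/5$. Denote its node set by $V$, its uniform measure by $\nu$ and its walk operator by $T$. Let $q$ be large, and put $s=1/q$ and $\xi=s^8$. As in [24], we use tuples of nodes to turn a small hidden set into an event of constant probability.

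The new graph has node set $V\sqcup V^q$. The measure $\mu$ is $(1-s)\nu$ on $V$ and $s\nu^{\otimes q}$ on $V^q$. Within each of the two parts, $P=\mu\mu^\top$. Between the parts, in either order, $P$ is $s(1-s)$ times the law of the following pair $(X,Y)$. Draw $Y\sim\nu^{\otimes q}$, choose one coordinate uniformly, and take one step of $T$ from it to obtain $X$. The marginal of $P$ is $\mu$.

For $S\subseteq V$ and $U\subseteq V^q$, put

$$g_j(v)=\Pr(Y\in U\mid Y_j=v)-\Pr(Y\in U),\qquad g=\frac1q\sum_jg_j.$$

Then

$$\Delta(S\cup U)=2s(1-s)\langle T1_S,g\rangle_\nu.\tag{11}$$

The variables $g_j(Y_j)$ are the projections of $1_U(Y)$ onto mutually orthogonal subspaces. Hence

$$\|g\|_2^2\le\frac1q\sum_j\|g_j\|_2^2\le s.$$

**Positive case.** Some $S$ has $\nu(S)=s$ and $\langle1_S,T1_S\rangle_\nu\ge\rho s$. Let $U$ consist of the tuples with a coordinate in $S$. Then $g=(1-s)^{q-1}(1_S-s)$. For $q\ge2/\rho$, equation (11) gives $\Delta(S\cup U)\ge\rho s^2/K$. Also $\mu(S\cup U)\le2s$. By (6),

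$$I_2^*\ge\kappa:=\rho^2s^2/K.$$

**Negative case.** Consider a cut whose smaller side $S\cup U$ has volume $x$. If $x\le s^4$, its value is at most $h(s^4)\le Ks^3$.

Suppose instead that $x>s^4$. We have $\nu(S)\le2x$ and $\xi\le x^2$. Lemma 6.1(ii), applied to $1_S$ and $T1_S$, gives

$$\|T1_S\|_2^2\le K_\zeta\,\nu(S)^{2-2\zeta'}+\xi\le K_\zeta\,x^{2-2\zeta'}.$$

By (11) and Cauchy–Schwarz,

$$\frac{|\Delta(S\cup U)|}{x}\le K_\zeta\,s^{3/2}x^{-\zeta'}\le K_\zeta\,s^{3/2-4\zeta'}.$$

Inequality (7) now yields $I_2^*\le K_\zeta s^{3-8\zeta'}$. On the other hand, $\kappa^{3/2-\zeta}$ is a positive constant, independent of $q$, times $s^{3-10\zeta'}$. So $I_2^*\le\kappa^{3/2-\zeta}$ for all sufficiently large $q$. □
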